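# Non-crossing Constraints as a Smoother in Simultaneous Functional Quantile Regression with Independent Scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile crossing is often removed by fitting all quantile levels jointly, under the constraint that the fitted quantiles of every observed subject are ordered. We determine what this constraint does to the slope estimator when the number $m$ of principal components lies between $n^{\gamma}$ and $n^{1-\gamma}$ for some $\gamma>0$. We assume a correctly specified model, known eigenfunctions, independent sub-Gaussian scores, regular conditional densities and no additional penalty. On an equally spaced grid of at most polynomially many levels, the constrained estimator is, to leading order and on average over the levels, a linear smoother of the separate fits. This smoother is generated by a quadratic roughness penalty with an explicit weight. On fine grids its kernel is two-sided exponential, with bandwidth $m\log(n/m)/(2n)$ times the squared ratio of the largest to the average conditional density. When the grid spacing is of order $m\log n/n$, we also find the exact factor by which the constraint improves the estimated derivative of the coefficients in the quantile level. On those grids, the constrained quantiles of a new subject are ordered with probability tending to one, even when the separate fits cross with probability tending to one.

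*Key words and phrases:* Equivalent Kernel; Functional Data Analysis; Non-crossing Quantiles; Random Polytope.

## 1. Introduction

Let $Y$ be a scalar response and $X(t)$ a random curve on a compact interval $\mathscr T$. The functional quantile regression model is

$$Q_Y(u\mid X)=c(u)+\int_{\mathscr T}X(t)\beta(t,u)\,dt. \tag{1.1}$$

When the levels $u$ are fitted one at a time, the fitted quantiles of a subject may be out of order. They can be sorted afterwards (Chernozhukov et al., 2010), but sorting does not change the estimate of $\beta$. For this reason, Hu et al. (2024) fit all levels together and require the quantiles of each observed subject to be ordered. They also use a roughness penalty to make the slope smooth in $u$.

Their theorems concern the estimator without the ordering constraints, which leaves two questions open. First, what do the constraints do to the estimate of $\beta$? Second, do constraints at the observed curves protect a new subject? With many principal components, a new score vector typically lies outside the convex hull of the observed ones, so linearity gives no protection.

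In this paper, we study these questions for the unpenalized constrained fit on $m$ principal component scores. The eigenfunctions are known, the scores are independent and sub-Gaussian, the conditional densities are regular, and $n^\gamma\le m\le n^{1-\gamma}$. Heteroscedasticity is allowed.

Our main result is that *the constraints act as a roughness penalty*. On average over the levels, the constrained fit equals an exponentially weighted average of the separate fits, up to an error negligible compared with the effect of the constraints when they matter. The bandwidth is explicit. In a location-shift model it depends only on $m$, $n$ and the grid. For grids with spacing of order $m\log n/n$, we then obtain the exact gain in estimating the derivative in $u$, and we prove that new subjects are protected.

Model (1.1) extends the linear model of Koenker and Bassett (1978). It was introduced by Cardot et al. (2005), and Kato (2012) found its minimax rates. Ordering constraints were studied by Bondell et al. (2010) and Liu and Wu (2011). Bondell et al. (2010) showed that, for a fixed dimension and a fixed set of levels, the constrained and separate estimators have the same limit law. Hu and Cao (2026) leave the constraints to future work in their extension of the simultaneous model.

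The closest idea to ours is due to Szendrei et al. (2024), who rewrite non-crossing constraints over a box as a fused lasso constraint. That is an algebraic identity and involves an $\ell_1$ norm. Constraints at the sample points turn out to produce a quadratic penalty, whose weight is set by the geometry of a random polytope. For separate fits in fixed dimension, Neocleous and Portnoy (2008) proved monotonicity on grids of mesh larger than $n^{-1/2}$, and Portnoy (2012) obtained normal approximations on much finer grids. Belloni et al. (2019) treat the separate fits in growing dimension.

The effect that we identify has size $m(\log n)^{1/2}/n$. This is far below the scale $(m/n)^{3/4}$ of a Bahadur remainder, so an expansion around the true parameter does not reveal it. We expand instead around a regression quantile at a nearby level, given which the responses remain exactly independent.

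Section 2 defines the estimators and the smoother. Section 3 states the results, Section 4 applies them to two standard models, and Section 5 discusses their limits. All proofs are in the Supplementary Materials below.

## 2. Method

### 2.1 Estimation Procedure

Write the functional principal component expansion as

$$X(t)=\mu(t)+\sum_{j\ge1}\kappa_j^{1/2}\eta_j\phi_j(t),\qquad \kappa_1\ge\kappa_2\ge\cdots>0,\quad \sum_j\kappa_j<\infty,$$

where the scores $\eta_j$ have mean zero and variance one. Let $\beta_j(u)=\int\beta(t,u)\phi_j(t)dt$ and $c_0(u)=c(u)+\int\mu(t)\beta(t,u)dt$. For a truncation level $m$, put

$$z=(1,\eta_1,\dots,\eta_m)^{\rm T},\qquad \theta(u)=\big(c_0(u),\kappa_1^{1/2}\beta_1(u),\dots,\kappa_m^{1/2}\beta_m(u)\big)^{\rm T}.$$

The Euclidean distance $\|\cdot\|$ between two coefficient vectors is the root mean squared difference between their predictions. The corresponding slope functions differ in $L^2(\mathscr T)$ by at most $\kappa_m^{-1/2}$ times this distance.

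Let $\mathscr A=[u_1,u_{n_A}]\subset(0,1)$ be a fixed interval, and let $u_1<\dots<u_{n_A}$ have constant spacing $h$. Given $n$ observations, define

$$\mathcal L_u(\theta)=\frac1n\sum_{i=1}^n\rho_u(Y_i-z_i^{\rm T}\theta),\qquad \rho_u(x)=x(u-1\{x<0\}).$$

The *separate estimator* $\hat\theta(u)$ is any minimizer of $\mathcal L_u$, and $\hat\theta_k=\hat\theta(u_k)$. The *constrained estimator* $(\tilde\theta_1,\dots,\tilde\theta_{n_A})$ is any minimizer of $\sum_k\mathcal L_{u_k}(\theta_k)$ subject to

$$z_i^{\rm T}(\theta_{k+1}-\theta_k)\ge0\qquad\text{for all } i\le n,\ k<n_A. \tag{2.1}$$

These are the loss and the constraints (2.12) of Hu et al. (2024), with a free coefficient vector at each level and no penalty. Any smoothing across levels therefore comes from (2.1) alone.

### 2.2 The Equivalent Smoother and Its Tuning Parameter

Let $q(u\mid X)=\partial_uQ_Y(u\mid X)$. Then $f(u\mid X)=1/q(u\mid X)$ is the conditional density at the $u$-th quantile. Put $\bar f(u)=Ef(u\mid X)$ and $f^*(u)=\operatorname{ess\,sup}f(u\mid X)$, and define the *critical spacing*

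$$h^*(u)=\frac{2m\log(n/m)}{n}\left\{\frac{f^*(u)}{\bar f(u)}\right\}^2. \tag{2.2}$$

The function $V(r)=(1-r)(1+r^2)/(1+r)^3$ decreases from 1 to 0 on $[0,1]$. Let $r(u)\in[0,1)$ solve

$$V\{r(u)\}=\min\{1,\,h/h^*(u)\}. \tag{2.3}$$

With the convention $0^0=1$, the *equivalent smoother* is

$$\theta_k^*=\frac{\sum_{j=1}^{n_A}r(u_k)^{|j-k|}\,\hat\theta_j}{\sum_{j=1}^{n_A}r(u_k)^{|j-k|}}. \tag{2.4}$$

For constant $r$ on an unbounded grid, (2.4) solves the normal equations of the criterion

$$\sum_k\|\theta_k-\hat\theta_k\|^2+\lambda\sum_k\|\theta_{k+1}-\theta_k\|^2,\qquad \lambda=r/(1-r)^2,$$

which is the first-order form of the smoother of Whittaker (1923). If $h\ge h^*(u)$, there is no smoothing at $u$. If $h/h^*(u)\to0$, the weights become a two-sided exponential kernel with bandwidth $h^*(u)/4$.

Here is the intuition for (2.3). Smoothing multiplies the variance of the difference quotients by $V(r)$. With $m$ free coefficients, the order can be repaired cheaply as long as far fewer than $m$ of the $n$ subjects violate it. This requires the noise in a difference quotient to have norm below $1/[f^*\{2\log(n/m)\}^{1/2}]$. Equation (2.3) gives the least smoothing that achieves this.

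## 3. Theoretical Results

The law of $(Y,X)$ is fixed. We assume the following for some constants $C<\infty$ and $\gamma>0$.

(A1) The pairs $(Y_i,X_i)$ are independent copies of $(Y,X)$, and the law of $Y$ given $X$ has no atoms. The scores $\eta_j$ are independent and uniformly sub-Gaussian.

(A2) Model (1.1) holds on a compact interval $\mathscr A'\subset(0,1)$ whose interior contains $\mathscr A$. On $\mathscr A'$, the maps $u\mapsto c(u)$ and $u\mapsto\beta(\cdot,u)\in L^2(\mathscr T)$ are continuously differentiable.

(A3) Almost surely, $C^{-1}\le q(u\mid X)\le C$ and $|q(u\mid X)-q(v\mid X)|\le C|u-v|$ on $\mathscr A'$.

(A4) $n^\gamma\le m\le n^{1-\gamma}$ and $2\le n_A\le n^{1/\gamma}$.

The scores in A1 may be discrete or skewed, and no moment of $Y$ is needed. Condition A3 says that the conditional density is bounded, bounded away from zero and Lipschitz over the relevant range. We need no spacing of the eigenvalues and no rate of decay for $\beta_j(u)$.

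**Theorem 1.** *Under A1–A4, with $\sigma=m(\log n)^{1/2}/n$,*

$$\frac1{n_A}\sum_{k}\|\tilde\theta_k-\theta_k^*\|=o_p(\sigma). \tag{3.1}$$

*Moreover,*

$$\frac1{n_A}\sum_k\Big|\,\|\tilde\theta_k-\hat\theta_k\|-D(u_k)\Big|=o_p(\sigma), \tag{3.2}$$

*where, with $r=r(u)$,*

$$D(u)=\frac{2m\{\log(n/m)\}^{1/2}}{n}\,\frac{f^*(u)}{\bar f(u)^2}\,\frac{r(1+r^2)^{1/2}}{(1+r)^3}.$$

**Remark 1.** The displacement $D(u)$ is zero if $h\ge h^*(u)$, and has exact order $\sigma$ if $h/h^*(u)$ stays bounded below one. In the latter case, (3.1) identifies both the direction and the size of the change made by the constraints.

The average change in the slope function is $O_p(\kappa_m^{-1/2}\sigma)$. This is smaller, by the factor $(m\log n/n)^{1/2}$, than the stochastic term in Theorem 1 of Hu et al. (2024). Thus, under A1–A4, the constraints leave the estimate of $\beta$ unchanged at that order.

The constraints do have a first-order effect on the estimated dependence on $u$. Let $\hat d_k=(\hat\theta_{k+1}-\hat\theta_k)/h$ and $\tilde d_k=(\tilde\theta_{k+1}-\tilde\theta_k)/h$. The next two theorems concern grids for which

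$$\frac{2m\log(n/m)}{nh}\to\tau\in(0,\infty). \tag{3.3}$$

**Theorem 2.** *Under A1–A4 and (3.3),*

$$\frac1{n_A}\sum_{k<n_A}\left|\frac{\|\tilde d_k-\theta'(u_k)\|}{\|\hat d_k-\theta'(u_k)\|}-\min\left\{1,\frac{\bar f(u_k)}{\tau^{1/2}f^*(u_k)}\right\}\right|=o_p(1).$$

Let $X_0$ be a new independent curve with score vector $z_0$. A fit *crosses at $X_0$* if its predictions $z_0^{\rm T}\theta_k$ are not nondecreasing in $k$. Put $\Gamma(X_0)=\tau\max_{u\in\mathscr A}\{f(u\mid X_0)/\bar f(u)\}^2$.

**Theorem 3.** *Under A1–A4 and (3.3), the following hold.*

*(1) For every $\tau$, $P(\tilde\theta\text{ crosses at }X_0)\to0$.*

*(2) In comparison,*

$$P\{\hat\theta\text{ crosses at }X_0,\ \Gamma(X_0)<1\}\to0,\qquad P\{\hat\theta\text{ does not cross at }X_0,\ \Gamma(X_0)>1\}\to0.$$

**Remark 2.** With probability tending to one, $z_0^{\rm T}z_0>\max_i z_0^{\rm T}z_i$, so $z_0$ is outside the convex hull of the sample. Part (1) therefore does not follow from (2.1) by linearity.

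**Remark 3.** The proofs also apply if, for each $n$, the scores with $j>m$ are removed from $X$, with the limiting quantities still defined from the full model. This only sets the truncation errors to zero. It is the finite-rank setting of condition A6 in Hu et al. (2024), with a growing rank. There the estimated eigenfunctions span the true space with probability tending to one, so estimated scores give the same fitted quantiles.

## 4. Applications

### 4.1 The Location-Shift Model

Let $Y=\int X(t)\beta(t)dt+e$, where $e$ is independent of $X$ and has a positive Lipschitz density. Then $f(u\mid X)=\bar f(u)=f^*(u)$. The same equalities hold for every Gaussian covariate satisfying A2 and A3, since a bounded Gaussian variable $q(u\mid X)$ is constant.

Under A1 and A4, the bandwidth on fine grids is therefore $m\log(n/m)/(2n)$, whatever the laws of the error and the scores. If (3.3) holds with $\tau>1$, the constraints divide the error of the estimated derivative by $\tau^{1/2}$. They also change the limiting probability of crossing for a new subject from one to zero.

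### 4.2 The Location-Scale Model

Now multiply $e$ by $1+\varsigma\eta_1/\sqrt3$, where $\eta_1$ is uniform on $[-\sqrt3,\sqrt3]$ and $0<\varsigma<1$. Then

$$\frac{f^*(u)}{\bar f(u)}=\frac{2\varsigma}{(1-\varsigma)\log\{(1+\varsigma)/(1-\varsigma)\}}.$$

For $\varsigma=1/2$, the bandwidth is $(2/\log3)^2\approx3.3$ times that in Section 4.1. The subjects with the least dispersed responses thus determine how much the whole coefficient vector is smoothed.

## 5. Conclusions and Discussion

Under A1–A4, ordering constraints at the observed curves act as a quadratic roughness penalty in the quantile level, with a weight given by (2.2) and (2.3). On grids satisfying (3.3), this smoothing is enough to order the quantiles of a new subject.

Several questions remain. We have not treated dependent scores, estimated eigenfunctions of an infinite-rank process, or the constraints combined with a coarse spline basis and explicit penalties. Theorems 2 and 3 do not cover $\tau=\infty$. We have not determined the sign of the second-order change in the risk for $\beta$ itself. Finally, several error terms in the proofs decrease only as powers of $\log n$, so the constants may be rough guides in small samples.

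## Supplementary Materials

### S1. Notation and Preliminary Bounds

Put $p=m+1$, $q_*=1/f^*$, $\mathcal E_u=\mathcal L_u-\min\mathcal L_u$, and

$$\omega=m/n,\quad L=\log n,\quad \ell=\{2\log(n/m)\}^{1/2}\asymp L^{1/2},\quad R=\omega L^{0.6},\quad H=\omega L^{1.15}.$$

Thus $\sigma=\omega L^{1/2}$ and $\omega=e^{-\ell^2/2}$. Positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability $1-O(n^{-M})$ for any prescribed $M$, on which the constants may depend. Each lemma is used for polynomially many deterministic levels and functions, so its conclusions hold for all of them at once. All levels used are within $o(1)$ of $\mathscr A$.

By A1, $z^{\rm T}v$ has second moment $\|v\|^2$ and sub-Gaussian norm at most $C\|v\|$. Since $\kappa_m\le C/m$, the truncation errors $Q_Y(u\mid X)-z^{\rm T}\theta(u)$ and $q(u\mid X)-z^{\rm T}\theta'(u)$ have sub-Gaussian norms at most $Cm^{-1/2}$. Independence and the Cauchy–Schwarz inequality give

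$$z^{\rm T}\theta'(u)=E\{q(u\mid X)\mid z\}\in[q_*(u),C],\qquad \|\theta'(u)\|_1\le C. \tag{S.1}$$

By A3, the functions $\theta'$, $\bar f$ and $q_*$ are Lipschitz.

Besides Bernstein's inequality, we use three known results.

(T1) Let $S$ be a sum of independent centered variables bounded by $K$, with variance $s^2$. If $x\to\infty$ and $xK/s\to0$, then $P(S>xs)=\exp[-\{1+o(1)\}x^2/2]$ (Stout, 1974, Theorem 5.2.2).

(T2) Let $S$ be a sum of independent centered vectors, and let $F=\sup_{v\in\mathcal V}|v^{\rm T}S|$. Suppose that for $v\in\mathcal V$ the summands of $v^{\rm T}S$ are bounded by $K$ and ${\rm Var}(v^{\rm T}S)\le s^2$. Then $P(|F-EF|>x)\le2\exp\{-x^2/(2s^2+4K\,EF+3Kx)\}$ (Klein and Rio, 2005).

(T3) If $\sum_ja_j^2=1$, then $P(\sum_ja_j\eta_j<-x)=\Phi(-x)\{1+o(1)\}$, uniformly over $x\ge0$ with $(1+x)^3\max_j|a_j|\to0$. Here $\Phi$ is the standard normal distribution function (Saulis and Statulevičius, 1991, Chapter 3).

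**Lemma 1.** *The following hold w.h.p.*

*(a) For all nonempty $I\subset\{1,\dots,n\}$ and unit vectors $v$, $\sum_{i\in I}(z_i^{\rm T}v)^2\le C\{p+|I|\log(en/|I|)\}$.*

*(b) $\max_i|\|z_i\|^2/p-1|\le n^{-c}$, $\max_{i\ne j}|z_i^{\rm T}z_j|\le C(pL)^{1/2}$, and $\|n^{-1}\sum_iz_iz_i^{\rm T}-I_p\|\le n^{-c}$.*

*(c) For every $y\in\mathbb R^n$ there is $e\in\mathbb R^p$ with $\|e\|\le Cm^{-1/2}\|y\|$ and $\max_i|z_i^{\rm T}e-y_i|\le C(L/m)^{1/2}\|y\|$.*

*(d) Every intersection $S$ of at most three half-spaces in $(z,Y)$ satisfies $P(S)\le2P_n(S)+C\omega L$, where $P_n$ is the empirical measure.*

*Proof.* For fixed $I$ and $v$, $E\exp\{c\sum_I(z_i^{\rm T}v)^2\}\le2^{|I|}$. A union bound over $I$ and a $1/2$-net of the sphere gives (a). Part (b) follows from Bernstein's inequality, sub-Gaussian tails and Theorem 4.6.1 of Vershynin (2018). Part (d) is the relative deviation inequality for a class of VC dimension $O(p)$ (Boucheron et al., 2005, Theorem 5.1).

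Part (c) is a version of the quotient property (Litvak et al., 2005; Wojtaszczyk, 2010). W.h.p., the $m\times n$ score matrix divided by $m^{1/2}$ changes the norm of every vector with at most $cm/L$ nonzero entries by a factor in $[1/2,2]$ (Vershynin, 2018, Theorem 10.5.11). Split $x\in\mathbb R^n$ into such vectors in decreasing order of the absolute entries. This gives

$$y^{\rm T}x\le\|y\|\|x\|\le\|y\|\Big\{2m^{-1/2}\Big\|\sum_ix_iz_i\Big\|+C(L/m)^{1/2}\|x\|_1\Big\}.$$

The right side is the support function of the compact convex set of vectors that admit the representation in (c). Hence $y$ belongs to that set. ∎

Applying (a) to $I=\{i:|z_i^{\rm T}d|>t\}$ shows that, for all $d$ and all $t\ge CL^{1/2}\|d\|$,

$$t^2|I|\le t\sum_{I}|z_i^{\rm T}d|\le\sum_{I}(z_i^{\rm T}d)^2\le Cp\|d\|^2. \tag{S.2}$$

**Lemma 2.** *There is $c_1>0$ such that, w.h.p.,*

$$\mathcal L_u(\theta+\delta)-\mathcal L_u(\theta)-g^{\rm T}\delta\ge c\|\delta\|^2$$

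*whenever $\|\theta-\theta(u)\|\le c_1$, $C\omega L\le\|\delta\|\le c_1$ and $g\in\partial\mathcal L_u(\theta)$. Moreover, w.h.p., for $\|s\|\le n^{-2}$ every minimizer of $\mathcal L_u(\theta)-s^{\rm T}\theta$ is within $n^{-c}$ of $\theta(u)$.*

*Proof.* By the Paley–Zygmund inequality, one of the events $\pm z^{\rm T}\delta\ge\|\delta\|/2$ has probability at least $c$. We treat the plus sign, the other being symmetric. The left side is an average of nonnegative terms. The $i$th term is at least $\|\delta\|/4$ if

$$z_i^{\rm T}\delta\ge\|\delta\|/2,\qquad 0<Y_i-z_i^{\rm T}\theta\le\|\delta\|/4.$$

Since $E\{z^{\rm T}\theta-Q_Y(u\mid X)\}^2\le c_1^2+C/m$, Chebyshev's inequality and A3 show that this event has probability at least $c\|\delta\|$ for small $c_1$. Lemma 1(d) gives the first claim.

The subgradient $n^{-1}\sum_iz_i[1\{Y_i\le z_i^{\rm T}\theta(u)\}-u]$ has a mean of norm at most $Cm^{-1/2}$, and is w.h.p. within $C\omega^{1/2}$ of its mean. The second claim now follows from the first and convexity. ∎

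### S2. Expansion Around a Nearby Regression Quantile

Fix a level $a$, and condition on curves satisfying Lemma 1(b). Choose $s$, depending only on the curves, with $\|s\|\le n^{-2}$ and such that $ns$ avoids the finitely many sets

$$\sum_{i\notin B}(\alpha_i-a)z_i+{\rm span}\{z_i:i\in B\},\qquad\alpha_i\in\{0,1\},$$

in which the span is a proper subspace. The *anchor* $\theta^a$ minimizes the coercive function $\mathcal L_a(\theta)-s^{\rm T}\theta$. Let $Y_i'=Y_i-z_i^{\rm T}\theta^a$ and $B=\{i:Y_i'=0\}$. The first-order condition is

$$ns=\sum_i(\alpha_i-a)z_i,\qquad \alpha_i=1\{Y_i'<0\}\ \ (i\notin B),\quad \alpha_i\in[0,1]\ \ (i\in B). \tag{S.3}$$

Let $\mathcal F_a$ be generated by the curves, $B$, $(Y_i)_{i\in B}$ and the signs of the $Y_i'$. Write $P_a$ and $E_a$ for conditioning on $\mathcal F_a$. The next lemma is a probabilistic form of an observation of Koenker and Bassett (1978): moving a response without changing the sign of its residual leaves a regression quantile unchanged.

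**Lemma 3.** *Given $\mathcal F_a$, the $Y_i$, $i\notin B$, are independent. Each has its law given $X_i$, restricted to the observed side of $z_i^{\rm T}\theta^a$. Given the $\sigma$-fields of several anchors, the responses interpolated by none of them are independent, each restricted to the intersection of its half-lines.*

*Proof.* By the choice of $s$, the $z_i$ with $0<\alpha_i<1$ span $\mathbb R^p$. The objective therefore increases strictly in every direction from $\theta^a$, and $\theta^a$ is unique. The responses are conditionally independent and have no atoms, so almost surely the $z_i$, $i\in B$, are linearly independent. Thus $|B|=p$, and $(Y_i)_{i\in B}$ determines $\theta^a$.

For a given pattern $(B,(\alpha_i)_{i\notin B})$, the solvability of (S.3) depends only on the curves. A solvable pattern occurs exactly when each remaining $Y_i$ lies on the prescribed side of the plane through the observations in $B$. Given $(Y_i)_{i\in B}$, this is a product event. An intersection of such events is again a product event, given all the interpolated responses. ∎

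Write $\vartheta=\theta'(a)$, $q_i=z_i^{\rm T}\vartheta$, $\bar f=\bar f(a)$ and $J=E\{zz^{\rm T}/(z^{\rm T}\vartheta)\}$, and let $\|\delta\|_J^2=\delta^{\rm T}J\delta$. The eigenvalues of $J$ lie in $[c,C]$. The entries of $zz^{\rm T}$ above the diagonal are centered and orthonormal, and the $\eta_j^2-1$ are orthogonal with bounded variances. Also $E\{1/(z^{\rm T}\vartheta)\}=\bar f+O(m^{-1/2})$. Bessel's inequality therefore bounds the Frobenius norm:

$$\|J-\bar fI_p\|_F\le C. \tag{S.4}$$

For a small $c_2>0$, let

$$\mathcal N=\{i:|z_i^{\rm T}\theta^a-Q_Y(a\mid X_i)|>n^{-c_2}\},\qquad G=\{i\notin\mathcal N:Y_i'>0\}.$$

By Lemma 2, (S.2) and the truncation bounds, w.h.p. $|\mathcal N|\le pn^{-c}$ and $\max_i|q_i-q(a\mid X_i)|\le n^{-c}$. By A3, w.h.p. $G$ differs in at most $n^{1-c}$ indices from $\{i:Y_i>Q_Y(a\mid X_i)\}$. Membership in the latter set has probability $1-a$, independently of $X_i$. Sub-Gaussian covariance concentration and Lemma 1(a) then give, w.h.p.,

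$$\Big\|\frac{\sum_Gz_iz_i^{\rm T}}{n(1-a)}-I_p\Big\|+\Big\|\frac{\sum_Gz_iz_i^{\rm T}/q_i}{n(1-a)}-J\Big\|\le n^{-c}. \tag{S.5}$$

The bounds on $|\mathcal N|$ and $q_i$, inequality (S.5) and Lemma 1(a,b) are $\mathcal F_a$-measurable statements. We assume them whenever we condition on $\mathcal F_a$.

By Lemma 3 and A3, the variables $S_i=a+Y_i'/q_i$, $i\in G$, are conditionally independent. They have density $\{1+O(n^{-c})\}/(1-a)$ on $(a,a+10H]$. For a deterministic function $g$ supported on $(a,a+5H]$, define

$$W(g)=-\frac1{n\bar f}\sum_{i\in G}z_i\{g(S_i)-E_ag(S_i)\},\qquad \nu(g)=\frac{\omega^{1/2}\|g\|_{L^2}}{\bar f}.$$

**Lemma 4.** *If $|g|\le C$, the following hold w.h.p.*

*(a) $\big|\|W(g)\|-\nu(g)\big|+\|W(g)\|_\infty+\|(J-\bar fI_p)W(g)\|\le\omega n^{-c}$.*

*(b) $\max_i|z_i^{\rm T}W(g)|\le CL^{1/2}\nu(g)+C\omega$.*

*(c) Suppose that $\nu(g)\ge c\sigma$, and fix $\epsilon\in(0,1)$. Then at most $\lceil mn^{-\epsilon\gamma/2}\rceil$ indices $i$ satisfy $|z_i^{\rm T}W(g)|>(1+\epsilon)\ell\nu(g)$.*

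*Proof.* Condition on $\mathcal F_a$. The summands of $W(g)$ have norms at most $C\omega p^{-1/2}$. By (S.5), the covariance matrix of $W(g)$ is $m^{-1}\nu(g)^2\{I_p+O(n^{-c})\}$, and $\nu(g)\le C\omega L^{0.575}$. Hence $E_a\|W(g)\|^2=\nu(g)^2\{1+O(n^{-c})\}$. By (S.4), $E_a\|(J-\bar fI_p)W(g)\|^2\le C\nu(g)^2/m$. By (T2), both norms have standard deviations, and w.h.p. deviations, of at most $\omega n^{-c}$. Bernstein's inequality bounds the coordinates. This proves (a).

In $z_i^{\rm T}W(g)$, the $i$th summand is $O(\omega)$. The others are bounded by $C(pL)^{1/2}/n\le\omega n^{-c}$, and their total variance is at most $\nu(g)^2\{1+o(1)\}$. Bernstein's inequality gives (b). In the setting of (c), it also gives $P_a\{|z_i^{\rm T}W(g)|>t\}\le\omega^{1+\epsilon}$ for $t=(1+\epsilon/2)\ell\nu(g)$.

Let $k=\lceil mn^{-\epsilon\gamma/2}\rceil$, and let $F$ be the average of the $k$ largest values of $|z_i^{\rm T}W(g)|$. The preceding tail bounds give

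$$E_aF\le t+k^{-1}\sum_iE_a\{|z_i^{\rm T}W(g)|-t\}_+=t\{1+o(1)\}.$$

By Lemma 1(a), $F$ is a supremum of linear functionals of $W(g)$ with norms at most $C(p/k)^{1/2}$. Thus (T2) applies with $K$ and $s$ at most $C\omega Lk^{-1/2}$. Since $k\ge n^{\gamma/2}$, w.h.p. $F\le t\{1+o(1)\}$, which proves (c). ∎

**Proposition 1.** *Let $v_B=n^{-1}\sum_B(1-\alpha_i)z_i$ and*

$$y(u)=\theta^a-J^{-1}v_B+(u-a)\vartheta+W(1_{(a,u]}).$$

*For $u\in[a+H,a+5H]$, w.h.p.,*

$$\mathcal E_u\{y(u)+\delta\}=\tfrac12\|\delta\|_J^2+O(\omega^2L^{0.91})\quad\text{uniformly over }\|\delta\|\le R/2. \tag{S.6}$$

*Consequently, $\hat\theta(u)$ and the anchor $\theta^u$ are within $C\omega L^{0.455}$ of $y(u)$.*

*Proof.* By (S.3), up to a constant not depending on $d$,

$$\mathcal L_u(\theta^a+d)=s^{\rm T}d-(u-a)\bar z^{\rm T}d+\frac1n\sum_i\psi_i(z_i^{\rm T}d),$$

where $\bar z=n^{-1}\sum_iz_i$ and $\psi_i(t)=\rho_a(Y_i'-t)-\rho_a(Y_i')-(\alpha_i-a)t$. Each $\psi_i$ is 1-Lipschitz. If $Y_i'>0$, then $\psi_i(t)=(t-Y_i')_+$. If $Y_i'\le0$, then $\psi_i(t)=(1-\alpha_i)t$ for $t\ge0$.

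Take $d=(u-a)\vartheta+\delta$ with $\|\delta\|\le R$, and put $b_i=(u-a)q_i\ge cH$. Let $t_i$ be $z_i^{\rm T}\delta$ clipped to $[-T,T]$, where $T=CL^{1/2}R=o(H)$. Then $b_i+t_i>0$. By (S.2) and Lemma 1(a),

$$\sum_i|z_i^{\rm T}\delta-t_i|+\sum_{\mathcal N}|z_i^{\rm T}\delta|\le CpR,\qquad\sum_i\{(z_i^{\rm T}\delta)^2-t_i^2\}\le CpR^2.$$

By (S.5) and Lemma 1(b), the vector $n^{-1}\sum_Gz_iP_a(S_i\le u)-(u-a)\bar z$ has norm $O(Hn^{-c})$. The change in $\mathcal L_u$ caused by $\delta$ is therefore

$$\delta^{\rm T}\{v_B-\bar fW(1_{(a,u]})\}+\frac1n\sum_G\zeta_i(\delta)+O(\omega R), \tag{S.7}$$

where $\zeta_i(\delta)=(b_i+t_i-Y_i')_+-(b_i-Y_i')_+-t_i1\{Y_i'\le b_i\}$.

We have $E_a\zeta_i=t_i^2\{1+O(n^{-c})\}/\{2(1-a)q_i\}$. By (S.5), $n^{-1}\sum_GE_a\zeta_i=\frac12\|\delta\|_J^2+O(R^2n^{-c})$.

To bound the fluctuation, note that $0\le\zeta_i\le|t_i|1\{|Y_i'-b_i|\le|t_i|\}$. By Lemma 1(a), the $j$th largest $|t_i|/R$ is at most $C\{\log(en/j)\}^{1/2}$ for $j\ge p$. The $p$ largest are at most $CL^{1/2}$, and $\omega\exp(CL^{1/2})\to0$. Hence $n^{-1}\sum_i\exp(|t_i|/R)\le C$, and

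$$\sum_GE_a\zeta_i^k\le C\sum_i|t_i|^{k+1}\le n\,k!\,(CR)^{k+1},\qquad k\ge2.$$

By Bernstein's inequality, $|\sum_G(\zeta_i-E_a\zeta_i)|\le C\{(nR^3x)^{1/2}+Rx\}$ with conditional probability at least $1-2e^{-x}$. Take $x=Cp\log L$ and a union bound over an $RL^{-3}$-net of the ball. After division by $n$, the bound is $O(\omega^2L^{0.91})$.

Only indices with $|Y_i'-b_i|\le T$ have $\zeta_i\ne0$, and w.h.p. there are at most $pL^2$ of them. By Lemma 1(a), moving $\delta$ to the nearest net point changes $n^{-1}\sum_G\zeta_i$ by $O(\omega R)$. Thus $n^{-1}\sum_G\zeta_i=\frac12\|\delta\|_J^2+O(\omega^2L^{0.91})$ uniformly.

Finally, $\|v_B\|\le C\sigma$ by Lemma 1(a), and $\|W(1_{(a,u]})\|\le C\omega L^{0.575}$. Both are $o(R)$. By Lemma 4(a), we may replace $\bar fW$ by $JW$ in (S.7). Completing the square and using convexity proves both claims. ∎

### S3. Two Lemmas on the Constraints

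Proposition 1 controls Euclidean norms, whereas (2.1) involves every subject. To pass from one to the other, we replace $\hat\theta$ by a nearby vector that is stable under the deletion of one observation. Stability of a short iteration is used in the same spirit by Hardt et al. (2016), and leave-one-out iterates by Ma et al. (2020).

**Lemma 5.** *There are random vectors $\bar\theta(u)$ such that, w.h.p., $\|\bar\theta(u)-\hat\theta(u)\|\le\omega L^{0.46}$ and, for $H\le v-u\le2H$,*

$$\max_i\big|z_i^{\rm T}\{\bar\theta(v)-\bar\theta(u)-(v-u)\theta'(u)\}\big|=o(H).$$

*Proof.* Start from $\theta_{(0)}=\theta(u)$, and let $\theta_{(j+1)}$ minimize $\mathcal L_u(\theta)+\frac12\|\theta-\theta_{(j)}\|^2$. With $\Delta_j=\|\theta_{(j)}-\hat\theta(u)\|$, strong convexity gives

$$\Delta_{j+1}^2+2\mathcal E_u(\theta_{(j+1)})\le\Delta_j^2.$$

By Lemma 2, $\Delta_0\le n^{-c}$, and $\Delta_j$ decreases geometrically until it is below $C\omega L$. While $\Delta_{j+1}\ge\omega L^{0.46}$, (S.6) and convexity give $\mathcal E_u(\theta_{(j+1)})\ge c\omega L^{0.46}\Delta_{j+1}$, so $\Delta_j-\Delta_{j+1}\ge c\omega L^{0.46}$. The iterate $\bar\theta(u)$ reached after $\lceil CL\rceil$ steps therefore satisfies the first claim.

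Run the same recursion with the $i$th term deleted from $\mathcal L_u$. That term is $(\|z_i\|/n)$-Lipschitz, so the two proximal maps differ by at most $\|z_i\|/n$ everywhere. Both maps are nonexpansive, so the final iterates differ by at most $CL\|z_i\|/n$.

Let $e$ be the vector in braces in the lemma, and let $e^{(i)}$ be its version without observation $i$. Then $|z_i^{\rm T}(e-e^{(i)})|\le C\omega L$. By Proposition 1 and Lemma 4(a), $e$ and hence $e^{(i)}$ have norms at most $C\omega L^{0.575}$. Since $e^{(i)}$ is independent of $z_i$, w.h.p. $|z_i^{\rm T}e^{(i)}|\le CL^{1/2}\|e^{(i)}\|\le C\omega L^{1.075}=o(H)$. ∎

The next lemma says that the convex hull of the scores extends a distance of nearly $\ell$ in every direction with small coordinates. This remains true among subjects whose density is nearly maximal. Exponential tilting was used for random polytopes by Dyer et al. (1992). Call $d$ *feasible* if $z_i^{\rm T}d\ge0$ for all $i$. By Lemma 1(d), w.h.p.,

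$$P(z^{\rm T}d<0)\le C\omega L\quad\text{for all feasible }d. \tag{S.8}$$

**Lemma 6.** *Fix $\epsilon\in(0,1/4)$ and $c_3>0$. For each level $a$ there is a deterministic $\xi\in\mathbb R^p$ with $\|\xi\|\le C_\epsilon$ and $\xi^{\rm T}\theta'(a)\le q_*(a)+C\epsilon$ such that the following holds for large $n$. On the event (S.8),*

$$(1-\epsilon)\,\ell\,|v^{\rm T}d|\le\xi^{\rm T}d$$

*for every feasible $d$ and every unit vector $v$ with $\|v\|_\infty\le n^{-c_3}$.*

*Proof.* By martingale convergence, there is an event $A$ of positive probability, depending on finitely many scores $\eta_1,\dots,\eta_{j_0}$, with $E\{q(a\mid X)\mid A\}\le q_*(a)+\epsilon$. By A3, finitely many such events serve for all $a$. Put $\xi=E(z\mid A)+(\epsilon,0,\dots,0)^{\rm T}$. The two bounds on $\xi$ follow from the Cauchy–Schwarz inequality and (S.1).

Let $\|d\|=1$. We have $E|z^{\rm T}d|\ge c$, while (S.8) gives $E(z^{\rm T}d)_-=o(1)$. The intercept $d_0=Ez^{\rm T}d$ is therefore at least $c/2$.

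Put $t=(1-\epsilon)\ell$. Let $P^*$ have density proportional to $1_A\exp(-t\sum_{j_0<j\le m}v_j\eta_j)$ with respect to $P$. Uniformly in $j$ and near zero, the cumulant generating function of $\eta_j$ is $x^2/2+O(|x|^3)$, its derivative is $x+O(x^2)$, and its second derivative is bounded. Since $t^3\|v\|_\infty\to0$, it follows that

$$\|E^*z-E(z\mid A)+tv\|=o(1),\qquad E^*(z^{\rm T}d)^2\le C_\epsilon L,$$

$$\|dP^*/dP\|_{L^{1/(1-\epsilon)}(P)}\le C_\epsilon\exp\{\epsilon(1-\epsilon)\ell^2/2\}.$$

Hölder's inequality and (S.8) give $P^*(z^{\rm T}d<0)\le C_\epsilon L^\epsilon\omega^{\epsilon^2}$. By the Cauchy–Schwarz inequality, $E^*z^{\rm T}d\ge-o(1)$. Hence $tv^{\rm T}d\le E(z\mid A)^{\rm T}d+o(1)\le\xi^{\rm T}d$. The same argument applies to $-v$. ∎

### S4. Proof of Theorem 1

Fix $\epsilon\in(0,1/4)$. All statements below hold w.h.p. for large $n$. Exponents in $n^{-c}$ and the $o(\cdot)$ terms may depend on $\epsilon$, but the multiplicative constants $c$ and $C$ do not. Until Step 4, assume that $h=O(\omega L)$.

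**Step 1. The smoother on a block.** Divide the grid into consecutive blocks with common endpoints and lengths in $[H,2H]$. Relabel one block as $u_0,\dots,u_N$, and use the anchor $a=u_0-2H$. Evaluate $r,h^*,q_*,\bar f$ and $D$ at $a$. Since $V(r)\asymp1-r$, we have $b:=h/(1-r)\asymp\omega L$.

Extend the grid to all integer indices. Put $y_k=y(u_k)$ in the window $[a+H,a+5H]$, and continue this sequence outside the window with increments $h\vartheta$. Define

$$x_k=\sum_{j\in\mathbb Z}w_{j-k}y_j,\qquad w_j=\frac{1-r}{1+r}\,r^{|j|},\qquad x_{k+1}-x_k=h(\vartheta+e_k).$$

Direct calculation gives $\sum_jw_j^2=V(r)$ and, with $\lambda=r/(1-r)^2$,

$$x_k-y_k=\lambda h(e_k-e_{k-1}). \tag{S.9}$$

We have $e_k=W(g_k)/b$, where $g_k=r^{|j-k|}/(1+r)$ on each cell $(u_j,u_{j+1}]$ of the window. Similarly $x_k-y_k=W(\tilde g_k)$, where $\tilde g_k=\pm r^j/(1+r)$ on the $j$th cell of the window to the right or left of $u_k$. The window extends at least $H$ beyond the block, and $H/b\to\infty$. Summing the geometric series and using (2.3) and Lemma 4(a), we obtain, for $0\le k\le N$,

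$$\|e_k\|^2=\frac{\omega\{1+o(1)\}}{\bar f^2\max(h,h^*)},\qquad\|e_k\|_\infty\le n^{-c}, \tag{S.10}$$

$$\|x_k-y_k\|=D+o(\sigma),\qquad\|(J-\bar fI_p)(x_k-y_k)\|=o(\sigma). \tag{S.11}$$

In particular, $\|e_k\|=\{1+o(1)\}q_*/\ell$ when $r>0$.

Next we compare $x_k$ with $\theta_k^*$. In the window, $\|\hat\theta_j-y_j\|=o(\sigma)$ by Proposition 1. Chaining over blocks gives $\|\hat\theta_j-\hat\theta_k\|+\|y_j-y_k\|\le C(H+|u_j-u_k|)$. Levels farther than $H$ from $u_k$ thus contribute at most $CH\exp(-cL^{0.15})=o(\sigma)$ to $\theta_k^*-\hat\theta_k$ and to $x_k-y_k$.

The derivative $V'(r)=-4(1-r+r^2)/(1+r)^4$ is bounded away from zero, and $\log h^*$ is Lipschitz. So $|r(u_k)-r|\le CH(1-r)$, and replacing $r$ by $r(u_k)$ changes the weights by $O(H)$ in $\ell_1$. Therefore

$$\|x_k-\theta_k^*\|=o(\sigma) \tag{S.12}$$

if $u_k$ is at least $H$ from the ends of $\mathscr A$. On the remaining fraction $O(H)$ of the levels, the distance is $O(H)$.

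**Step 2. A feasible fit.** We construct $(\check\theta_k)$ satisfying (2.1) such that, at every level,

$$\mathcal E_{u_k}(\check\theta_k)\le\tfrac12\bar fD^2+C\epsilon\sigma^2. \tag{S.13}$$

In this step only, define $r,b,x_k,e_k$ and $\theta_k^*$ with $(1+\epsilon)^4h^*$ in place of $h^*$. Step 1 applies to these quantities as well. Since $r$ is a Lipschitz function of $V(r)$, the replacement changes $D^2$ by at most $C\epsilon\sigma^2$.

Now $\nu(g_k)\asymp\sigma$ and $\nu(g_k)/b\le(1+\epsilon)^{-2}q_*/\ell$. By Lemma 4(b,c), the vector with entries

$$\{-z_i^{\rm T}e_k-(1-\epsilon/2)q_*\}_+,\qquad i\le n,$$

has bounded entries, of which at most $mn^{-c}$ are nonzero. Apply Lemma 1(c) to it and add the resulting vector to $e_k$. We obtain $e_k'$ with $\|e_k'-e_k\|\le n^{-c}$ and, for all $i$,

$$z_i^{\rm T}e_k'\ge-(1-\epsilon/2)q_*-o(1),\qquad|z_i^{\rm T}e_k'|\le|z_i^{\rm T}e_k|+o(1). \tag{S.14}$$

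Let $\bar e'=N^{-1}\sum_{k<N}e_k'$. We claim that $\max_i|z_i^{\rm T}\bar e'|=o(1)$. Split $\{0,\dots,N-1\}$ into residue classes modulo $\lceil1/(1-r)\rceil$. Each class has $N'\asymp H/b\asymp L^{0.15}$ elements, and every signed sum of its functions $g_k$ is bounded by $C$. Applying Lemma 4(b) to these $2^{N'}\le n$ sums gives

$$\sum_{k\in\text{class}}|z_i^{\rm T}e_k|\le C(\omega LH)^{1/2}/b\le C(N')^{1/2}.$$

Together with (S.14), this proves the claim.

At each block endpoint $u_k$, set $\check\theta_k=\bar\theta(u_k)+x_k-y_k$, using either one of the adjacent blocks. By Lemma 5 and (S.12), this value is within $o(\sigma)$ of the vector $x_k$ of each adjacent block. By Lemma 4(b), $\max_i|z_i^{\rm T}(x_k-y_k)|\le C\omega L=o(H)$. Lemma 5 and (S.1) then give $z_i^{\rm T}(\check\theta_N-\check\theta_0)\ge Nh\{q_*-o(1)\}$ for all $i$.

Inside the block, define

$$\check\theta_{k+1}-\check\theta_k=N^{-1}(\check\theta_N-\check\theta_0)+h(e_k'-\bar e').$$

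This agrees with the endpoint values. By (S.14) and the claim, $z_i^{\rm T}(\check\theta_{k+1}-\check\theta_k)\ge h\{\epsilon q_*/2-o(1)\}>0$, so (2.1) holds. Up to $O(Hn^{-c})$, the difference $\check\theta_k-x_k$ interpolates its endpoint values linearly, so it is $o(\sigma)$. Now (S.6) and (S.11) give (S.13).

**Step 3. A lower bound.** Return to the original $h^*$. Put $\delta_k=\tilde\theta_k-x_k$ and $\Lambda(t)=\min(t^2,\sigma t)$. Consider the convex function

$$\delta\mapsto\mathcal E_{u_k}(x_k+\delta)-\mathcal E_{u_k}(x_k)-\bar f(x_k-y_k)^{\rm T}\delta.$$

It vanishes at zero. By (S.6) and (S.11), it equals $\frac12\|\delta\|_J^2+o(\sigma^2)$ for $\|\delta\|\le\sigma$. Convexity therefore gives

$$\mathcal E_{u_k}(\tilde\theta_k)\ge\tfrac12\bar fD^2+\bar f(x_k-y_k)^{\rm T}\delta_k+c\Lambda(\|\delta_k\|)-o(\sigma^2). \tag{S.15}$$

The same argument at $y_k$, together with $\|x_k-y_k\|\le C\sigma$, gives

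$$\mathcal E_{u_k}(\tilde\theta_k)\ge c\Lambda(\|\delta_k\|)-C\sigma^2. \tag{S.16}$$

Let $H'=\omega L^{1.1}$ and $\chi_k=\min\{1,\,kh/H',\,(N-1-k)h/H'\}$ for $0\le k<N$. All but $o(N)$ of these weights equal one. We claim that

$$\sum_{k<N}\chi_k(x_k-y_k)^{\rm T}\delta_k\ge-C\epsilon N\sigma^2-o(\sigma)\sum_{k<N}\|\delta_k\|. \tag{S.17}$$

If $r=0$, the left side is zero. Otherwise, (S.9) and summation by parts show that it equals

$$-\lambda h\sum_{k\le N-2}\chi_ke_k^{\rm T}(\delta_{k+1}-\delta_k)-\lambda h\sum_{k\le N-2}(\chi_{k+1}-\chi_k)e_k^{\rm T}\delta_{k+1}. \tag{S.18}$$

Since $\lambda h^2\le b^2$, $|\chi_{k+1}-\chi_k|\le h/H'$ and $b^2/(\ell H')=o(\sigma)$, the second term is $o(\sigma)\sum_k\|\delta_k\|$.

For the first term, apply Lemma 6 with $v=e_k/\|e_k\|$ to the feasible vector

$$d=\tilde\theta_{k+1}-\tilde\theta_k=h(\vartheta+e_k)+\delta_{k+1}-\delta_k.$$

By (S.10), this gives $e_k^{\rm T}d\le(1+2\epsilon)q_*\ell^{-2}\xi^{\rm T}d$. We also have $|e_k^{\rm T}\vartheta|\le Cn^{-c}$, $|\xi^{\rm T}e_k|=o(1)$ and $\xi^{\rm T}\vartheta\le q_*+C\epsilon$. After substituting for $d$, the leading terms $hq_*^2/\ell^2$ on the two sides cancel, leaving

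$$e_k^{\rm T}(\delta_{k+1}-\delta_k)\le C\epsilon h\ell^{-2}+(1+2\epsilon)q_*\ell^{-2}\,\xi^{\rm T}(\delta_{k+1}-\delta_k).$$

Multiply by $\lambda h\chi_k$ and sum. The first part contributes at most $C\epsilon Nb^2/\ell^2\le C\epsilon N\sigma^2$. Since $\xi$ does not depend on $k$, another summation by parts bounds the second part by $C_\epsilon b^2(\ell^2H')^{-1}\sum_k\|\delta_k\|$. This proves (S.17).

**Step 4. Conclusion.** Combine (S.15) and (S.16) with weights $\chi_k$ and $1-\chi_k$, using (S.16) alone at the last grid point. Sum over all blocks, and use (S.17) and $\sigma t\le\Lambda(t)+\sigma^2$. With $\bar f$ and $D$ taken at the anchor of each block,

$$\sum_k\mathcal E_{u_k}(\tilde\theta_k)\ge\sum_k\tfrac12\bar fD^2+c\sum_k\Lambda(\|\delta_k\|)-C\epsilon n_A\sigma^2.$$

By optimality, the left side is at most $\sum_k\mathcal E_{u_k}(\check\theta_k)$. So (S.13) gives $n_A^{-1}\sum_k\Lambda(\|\delta_k\|)\le C\epsilon\sigma^2$, and hence $n_A^{-1}\sum_k\|\delta_k\|\le C\epsilon^{1/2}\sigma$. As $\epsilon$ is arbitrary,

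$$n_A^{-1}\sum_k\|\tilde\theta_k-x_k\|=o_p(\sigma). \tag{S.19}$$

Now (3.1) follows from (S.12). Statement (3.2) follows from (S.11), Proposition 1 and $D(u_k)=D(a)+o(\sigma)$.

It remains to treat $h>2h_{\max}$, where $h_{\max}=\max_{\mathscr A'}h^*$. Here $\theta_k^*=\hat\theta_k$ and $D=0$. Subdivide the grid to a spacing in $[h_{\max},2h_{\max}]$. On the finer grid, Step 2 gives a feasible fit with excess loss at most $C\epsilon\sigma^2$ at every level. Its restriction to the original grid is also feasible. Inequality (S.15) with $x_k=y_k$ then gives (S.19) as before. ∎

### S5. Proofs of Theorems 2 and 3

Under (3.3), $h\asymp\omega L$ and $\|e_k\|\asymp\sigma/h\asymp L^{-1/2}$. By (S.19), with (S.12) at the block endpoints,

$$n_A^{-1}\sum_{k<n_A}\|\tilde d_k-\vartheta-e_k\|=o_p(L^{-1/2}). \tag{S.20}$$

*Proof of Theorem 2.* Proposition 1 and Lemma 4(a) give $\|\hat d_k-\theta'(u_k)\|=\{1+o(1)\}(\omega/h)^{1/2}/\bar f$ uniformly in $k$. Since $\|\vartheta-\theta'(u_k)\|\le CH$, the result follows from (S.20) and (S.10). ∎

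*Proof of Theorem 3(1).* Given the sample, the crossing probability is at most $\sum_kP(z^{\rm T}\tilde d_k<0)$. By (S.20), all but $o_p(n_A)$ indices satisfy

$$\|\tilde d_k-\vartheta-e_k\|\le\|e_k\|/4. \tag{S.21}$$

Since $n_A\le C/(\omega L)$, (S.8) shows that the other indices contribute $o_p(1)$. It suffices to prove that $P(z^{\rm T}d<0)\le C\omega\log L$ for every $d=\tilde d_k$ satisfying (S.21). Such a vector is feasible and has $\|d\|\le C$.

Take an $L^{-3}$-net of the ball of radius $C$. By Chernoff's bound, w.h.p. every net point $d'$ satisfies

$$P(z^{\rm T}d'<-L^{-2}/2)\le2P_n(z^{\rm T}d'<-L^{-2}/2)+C\omega\log L.$$

Let $d'$ be the net point nearest to $d$. By feasibility and (S.2), the empirical probability is at most $C\omega$. Also $P\{|z^{\rm T}(d-d')|>L^{-2}/2\}\le2e^{-cL^2}$. Hence

$$P(z^{\rm T}d<-L^{-2})\le C\omega\log L. \tag{S.22}$$

To remove the margin $L^{-2}$, let $d^\circ$ retain the score coordinates of $d$ that have absolute value at most $L^{-10}$. At most $CL^{20}$ coordinates are dropped. By (S.1), (S.10) and (S.21), $e_k^{\rm T}d^\circ\ge\|e_k\|^2/2$, so $\|d^\circ\|\ge cL^{-1/2}$.

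Apply (T3), together with the central limit theorem for positive arguments, to $U=z^{\rm T}d^\circ/\|d^\circ\|$. It gives $P(U<x)=\Phi(x)\{1+o(1)\}$ uniformly over $x\ge-L$. The shift $L^{-2}/\|d^\circ\|$ is $O(L^{-3/2})$, and so changes $\Phi(x)$ by a factor $1+o(1)$ when $x\ge-L/2$. For $x<-L/2$, we have $P(U<x)\le n^{-2}$. Thus, for all $x$,

$$P(U<x)\le2P(U<x-L^{-2}/\|d^\circ\|)+n^{-2}.$$

Conditioning on the dropped scores gives $P(z^{\rm T}d<0)\le2P(z^{\rm T}d<-L^{-2})+n^{-2}$. Now use (S.22). ∎

*Proof of Theorem 3(2).* The vector $z_0$ is independent of the sample. W.h.p. it satisfies the norm and inner product bounds of Lemma 1(b), and $|z_0^{\rm T}(\hat\theta_k-y_k)|\le C\omega L^{0.955}=o(h)$ for all $k$. Hence, uniformly in $k$,

$$z_0^{\rm T}\hat d_k=q(u_k\mid X_0)+Z_k+o(1),\qquad Z_k=z_0^{\rm T}W(1_{(u_k,u_{k+1}]})/h.$$

Given $X_0$ and $\mathcal F_a$, the summands of $Z_k$ are independent and bounded by $n^{-c}$. Their total variance is $\{1+o(1)\}\tau/(\ell\bar f)^2$. By (T1), for $x\asymp1$,

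$$P(Z_k<-x\mid X_0,\mathcal F_a)=\omega^{x^2\bar f^2/\tau+o(1)}. \tag{S.23}$$

Since $n_A=\omega^{-1+o(1)}$, a union bound shows that crossing has vanishing probability on $\{\Gamma(X_0)\le1-\epsilon\}$.

For the converse, we reveal the data in order of level. Select blocks with anchors $a_1<a_2<\cdots$ throughout $\mathscr A$, with consecutive gaps between $C_1H$ and $2C_1H$ for a large constant $C_1$. Let $Z^{(j)}$ be $Z_k$ for the first cell of the $j$th selected block. Let $C_0$ be three times the upper bound in A3, and put

$$T_{ij}=\max_{l<j}z_i^{\rm T}\theta^{a_l}+C_0H,\qquad\mathcal N_j=\{i:z_i^{\rm T}\theta^{a_j}<T_{ij}\},$$

with $T_{i1}=-\infty$. Let $\mathcal G_j$ be generated by $X_0$, $\mathcal F_{a_1},\dots,\mathcal F_{a_j}$ and the variables $\min(Y_i,T_{ij})$. This is a filtration, and the summands of $Z^{(l)}$ are $\mathcal G_j$-measurable for $l<j$. By Lemma 3, the summands of $Z^{(j)}$ with $i\notin\mathcal N_j$ are independent given $\mathcal G_j$, with the same laws as given $X_0$ and $\mathcal F_{a_j}$.

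Chaining Lemma 5 gives $z_i^{\rm T}\{\bar\theta(a_j)-\bar\theta(a_l)\}\ge2C_0(j-l)H$ for all $i$ and $l<j$. Each anchor $\theta^{a_l}$ is within $C\omega L^{0.46}$ of $\bar\theta(a_l)$. So by (S.2), w.h.p.,

$$|\mathcal N_j|\le\sum_{l<j}CpL^{-1.38}(j-l)^{-2}\le p/L.$$

By Lemma 1(a), deleting $\mathcal N_j$ changes the vector $W$ in $Z^{(j)}$ by $O(\omega)$. This change is independent of $z_0$, so w.h.p. it alters $Z^{(j)}$ by $o(1)$. The variance changes by a factor $1+o(1)$. Thus (S.23) holds for the reduced sum given $\mathcal G_j$, on a $\mathcal G_j$-measurable event of high probability.

Suppose that $\Gamma(X_0)\ge1+\epsilon$. By A3, there is $c_\epsilon>0$ such that at least $c_\epsilon/H$ selected blocks have the following property: the exponent in (S.23) at $x=q(u_k\mid X_0)+c_\epsilon$ is at most $1-c_\epsilon$. By successive conditioning, the probability that none of their reduced sums falls below $-x$ is at most $(1-\omega^{1-c_\epsilon})^{c_\epsilon/H}+o(1)$, which tends to zero. Letting $\epsilon\downarrow0$ proves both statements. ∎
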